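# Matching Search to Learning: When State-Dependent $\kappa\lambda$-Policy Iteration Converges on Every MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-step greedy Policy Iteration has a search depth, set by $\kappa$, and an evaluation depth, set by $\lambda$. It is known to converge when these are scalars, $\lambda\ge\kappa$, and all states are updated together. In this work, each state has its own fixed $\kappa(s)<1$, $\lambda(s)<1$ and update rate $\alpha(s)$. With tabular values and an exact search, we prove that a set of such triples guarantees convergence on every finite discounted MDP, from every initial value, if and only if
$$\frac{\lambda-\kappa}{\alpha\,(1-\kappa)}$$
is the same for all the triples. The same condition characterizes almost sure convergence of an online version that updates one sampled state at a time. In particular, $\kappa\lambda$-PI converges for $\lambda<\kappa$, which had been left open. On the other hand, for every $\lambda\in(0,1)$, optimistic TD($\lambda$) can fail under sampling that is arbitrarily close to uniform. A suitable state-dependent search, whose depth does not depend on the discount factor, restores its convergence.

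## 1 Introduction

A Reinforcement Learning (RL) agent that combines search with a learned value function makes three choices. It decides how far to search before trusting its estimates, how far to follow the resulting policy before bootstrapping, and how often to update each state. In practice, all three vary over the state space.

Efroni et al. (2018a) gave a framework for the first two choices. Their $\kappa$-greedy policy searches to a geometrically distributed depth, and their variant of Policy Iteration (PI), called $\kappa\lambda$-PI, evaluates this policy with a $\lambda$-return. They proved convergence for scalars $\lambda\ge\kappa$ and synchronous updates. They also asked whether the algorithm is sound for $\lambda<\kappa$, whether it has a convergent online version, and whether $\kappa$ may depend on the state.

We show that one quantity governs all three questions. Let $\alpha(s)$ be the rate at which state $s$ is updated, and define its *lead* as
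$$\theta(s)=\frac{\lambda(s)-\kappa(s)}{\alpha(s)\,(1-\kappa(s))}.\tag{1}$$
If all states have the same lead, the algorithm converges, whatever the sign or size of that lead. Conversely, take any two triples $(\kappa,\lambda,\alpha)$ with $\kappa,\lambda<1$ whose leads differ, however slightly. Then there is an MDP whose states carry only these two triples and on which the algorithm oscillates forever. A single MDP does this for every non-summable schedule of step sizes.

We begin by defining the algorithm and stating the characterization (Section 3). We then prove convergence, and find the exact rate of $\kappa\lambda$-PI for $\lambda<\kappa$ (Section 4). Next, we present the counterexample and derive several special cases, including ones for the ordinary 1-step greedy policy (Section 5). We close by relating the results to earlier work. The analysis of the counterexample is the longest proof and appears in Appendix A.

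## 2 Preliminaries

We consider a Markov Decision Process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with finite $\mathcal S$ and $\mathcal A$, and $\gamma\in(0,1)$. A deterministic stationary policy $\pi$ has reward vector $r^\pi$ and transition matrix $P^\pi$. Let
$$T^\pi v=r^\pi+\gamma P^\pi v,\qquad Tv=\max_\pi T^\pi v,\qquad \mathcal G(v)=\{\pi:T^\pi v=Tv\}.$$
Both operators are monotone $\gamma$-contractions in the max norm $\|\cdot\|$. The fixed point of $T$ is the optimal value $v^*$, and $\mathcal G(v^*)$ is the set of optimal policies. We fix one of them, $\pi^*$.

Inequalities are component-wise, $e$ is the vector of ones, and $x^+=\max(x,0)$. We use the standard fact that, for $\delta\ge0$,
$$Tw\ge w-\delta e\quad\Longrightarrow\quad w\le v^*+\tfrac{\delta}{1-\gamma}e.\tag{2}$$

## 3 The State-Dependent $\kappa$-Greedy Policy and $\kappa\lambda\alpha$-PI

In this section we attach three parameters to each state and formulate the resulting algorithm.

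A *type* is a triple $(\kappa,\lambda,\alpha)\in[0,1)\times[0,1]\times(0,1]$. Each state has a type, which does not change over time. Let $K$, $\Lambda$ and $D$ be the diagonal matrices with entries $\kappa(s)$, $\lambda(s)$ and $\alpha(s)$.

On reaching a state $s$, the search continues with probability $\kappa(s)$, and otherwise stops and reads $v(s)$. Accordingly, $T^\pi_\kappa v$ and $T_\kappa v$ are the unique solutions $X$ of
$$X=T^\pi\big((I-K)v+KX\big)\qquad\text{and}\qquad X=T\big((I-K)v+KX\big),$$
respectively. The return operator $T^\pi_\lambda$ is defined like $T^\pi_\kappa$, with $\Lambda$ in place of $K$. For scalar parameters, these are the operators of Efroni et al. (2018a). We write
$$w=(I-K)v+K\,T_\kappa v$$
for the value that the search assigns to arriving at a state. The set of *$\kappa$-greedy policies* is $\mathcal G_\kappa(v)=\mathcal G(w)$.

**Lemma 1.** *The operator $T_\kappa^\pi$ is affine. Its linear part $M^\pi_\kappa=(I-\gamma P^\pi K)^{-1}\gamma P^\pi(I-K)$ is non-negative and has row sums at most $\gamma$. The same holds for $T^\pi_\lambda$ and $M^\pi_\lambda$. Moreover, $T_\kappa v\ge T^\pi_\kappa v$, with equality for $\pi\in\mathcal G_\kappa(v)$, and the map $v\mapsto w$ is 1-Lipschitz.*

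*Proof.* Solving the linear equation gives the formula for $M^\pi_\kappa$, and the Neumann series gives its sign. For each of the operators, the solutions $X,X'$ associated with $v,v'$ satisfy $\|X-X'\|\le\gamma\max(\|v-v'\|,\|X-X'\|)$. Hence $\|X-X'\|\le\gamma\|v-v'\|$, which gives the row sums and the Lipschitz bound.

Finally, $X=T_\kappa v$ satisfies $X\ge T^\pi((I-K)v+KX)$, with equality for $\pi\in\mathcal G(w)$. Iterating the monotone contraction on the right gives $X\ge T^\pi_\kappa v$. ∎

Throughout, $\tau_k\in(0,1]$ are deterministic step sizes with $\sum_k\tau_k=\infty$.

> **Algorithm 1: $\kappa\lambda\alpha$-PI**
>
> **Initialize:** a type for each state, $v_0\in\mathbb R^{|\mathcal S|}$
>
> **for** $k=0,1,\dots$ **do**
>
> $\qquad\pi_k\leftarrow$ any policy in $\mathcal G_\kappa(v_k)$
>
> $\qquad v_{k+1}\leftarrow v_k+\tau_k\big(D\,(T^{\pi_k}_\lambda v_k-v_k)+\epsilon_k\big)$

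The noise satisfies $\mathbb E[\epsilon_k\mid\mathcal F_k]=0$, where $\mathcal F_k$ is the history up to and including the choice of $\pi_k$. Two instances are of particular interest.

The *exact version* has $\epsilon_k=0$. With scalar $\kappa,\lambda$ and $\alpha=\tau_k=1$, it is $\kappa\lambda$-PI.

The *online version* draws one state $s$ with probability proportional to $\alpha(s)$ and simulates $\pi_k$ from it. At each state $s'$ that it reaches, it stops and bootstraps from $v_k(s')$ with probability $1-\lambda(s')$. It then moves $v_k(s)$ towards the sampled return with a deterministic step size $t_k\in(0,1]$, where $\sum t_k=\infty$ and $\sum t_k^2<\infty$. This is Algorithm 1 with $\tau_k=t_k/\sum_s\alpha(s)$, which is at most 1 for large $k$. Its noise is bounded, because all estimates and returns are bounded by $\max(\|v_0\|,\|r\|/(1-\gamma))$.

Our main result follows from Theorems 5 and 7 below.

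**Theorem 2.** *Let $\Theta$ be a set of types with $\lambda<1$, and fix the step sizes. The following are equivalent.*

1. *All types in $\Theta$ have the same lead (1).*
2. *The exact version converges to $v^*$ for every MDP, every assignment of types from $\Theta$ to its states, and every $v_0$.*
3. *The online version converges to $v^*$ almost surely for every such MDP, assignment and $v_0$.*

## 4 Convergence under a Common Lead

In this section all states have the same lead $\theta$, and $\lambda(s)=1$ is allowed. In matrix form,
$$\Lambda-K=\theta D(I-K),\qquad I-\theta D=(I-\Lambda)(I-K)^{-1}\ge0.\tag{3}$$

When $\lambda<\kappa$, an update can lower $v$ even if $T_\kappa v\ge v$, so the usual monotonicity argument does not apply. The next lemma shows that the effect of the update on the *search value* still has the right sign.

**Lemma 3.** *Assume (3). For any $\pi$ and $v$, let $b=T^\pi_\kappa v-v$ and $d=D(T^\pi_\lambda v-v)$. Define $Q^\pi=(I-\gamma P^\pi\Lambda)^{-1}\gamma P^\pi D(I-K)\ge0$. Then*
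$$M^\pi_\kappa d=Q^\pi b,\qquad d=Db+\theta DQ^\pi b.$$

*Proof.* We drop the superscript from the matrices and set $g=T^\pi_\lambda v-v$. By definition,
$$(I-\gamma PK)b=T^\pi v-v=(I-\gamma P\Lambda)g.$$
Therefore
$$(I-\gamma PK)(g-b)=\gamma P(\Lambda-K)g,\qquad (I-\gamma P\Lambda)(g-b)=\gamma P(\Lambda-K)b.$$
By (3), these read $g-b=\theta M_\kappa d=\theta Qb$. This gives the second claim, and also the first if $\theta\ne0$. If $\theta=0$, then $K=\Lambda$, $d=Db$ and $Q=M_\kappa D$. ∎

**Remark 1.** In the exact version with $\tau_k=1$, the identity $g-b=\theta M_\kappa d$ says that
$$T^{\pi_k}_\lambda v_k=T_\kappa v_k+\theta\,\big(T^{\pi_k}_\kappa v_{k+1}-T_\kappa v_k\big).\tag{4}$$
The return is thus the search value extrapolated $\theta$ iterations ahead. This explains the name "lead".

We also need a standard comparison lemma of stochastic approximation (cf. Tsitsiklis, 2002).

**Lemma 4.** *Let $G_k\ge0$ be matrices with $G_k\rho\le\xi\rho$, for a fixed vector $\rho>0$ and a fixed $\xi<1$. Let $\epsilon'_k$ be martingale differences with $\sum_k\tau_k^2\,\mathbb E[\|\epsilon'_k\|^2\mid\mathcal F_k]<\infty$ almost surely, and let $\delta_k\to0$ almost surely. If*
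$$Z_{k+1}\le Z_k+\tau_k\big(D(G_kZ_k-Z_k)+\delta_ke+\epsilon'_k\big),$$
*then $\limsup_kZ_k\le0$ almost surely.*

*Proof.* Let $R_0=0$ and $R_{k+1}=(I-\tau_kD)R_k+\tau_k\epsilon'_k$. Summation by parts gives, for $k\ge k_0$,
$$\|R_k\|\le\|R_{k_0}\|\prod_{t=k_0}^{k-1}(1-\tau_t\alpha_{\min})+2\sup_{n\ge k_0}\Big\|\sum_{t=k_0}^n\tau_t\epsilon'_t\Big\|.\tag{5}$$
The martingale $\sum\tau_t\epsilon'_t$ converges, so $R_k\to0$. Now let $z_k=\max_s(Z_k(s)-R_k(s))^+/\rho(s)$. Then
$$z_{k+1}\le\big(1-\tau_k\alpha_{\min}(1-\xi)\big)z_k+\tau_k\,O(|\delta_k|+\|R_k\|),$$
and hence $z_k\to0$. ∎

**Theorem 5.** *Assume that all states have the same lead, and that $\sum_k\tau_k^2\,\mathbb E[\|\epsilon_k\|^2\mid\mathcal F_k]<\infty$ almost surely. Then, almost surely, $v_k\to v^*$ and $\pi_k$ is optimal for all large $k$.*

*Proof.* Let $X_k=T_\kappa v_k$, $b_k=X_k-v_k$ and $w_k=(I-K)v_k+KX_k$. Then $Tw_k-w_k=(I-K)b_k$. Write $M_k=M^{\pi_k}_\kappa$ and $Q_k=Q^{\pi_k}$. Lemmas 1 and 3 give
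$$v_{k+1}=v_k+\tau_k(Db_k+\theta DQ_kb_k+\epsilon_k),$$
$$X_{k+1}\ge T^{\pi_k}_\kappa v_{k+1}=X_k+\tau_k(Q_kb_k+M_k\epsilon_k).$$
Combining these in two ways and using (3), we get
$$b_{k+1}\ge b_k+\tau_k\big((I-\theta D)Q_kb_k-Db_k+(M_k-I)\epsilon_k\big),\tag{6}$$
$$w_{k+1}\ge w_k+\tau_k\big(D(Tw_k-w_k)+\Lambda Q_kb_k+(I-K+KM_k)\epsilon_k\big).\tag{7}$$
Both noise terms are martingale differences, since $M_k$ is bounded and $\mathcal F_k$-measurable.

Let $G_k=D^{-1}(I-\theta D)Q_k\ge0$ and
$$\rho=D^{-1}(I-K)^{-1}\Big((I-\Lambda)e+\tfrac{(1-\gamma)^2}{2}e\Big).$$
Then $Q_k\rho\le M^{\pi_k}_\lambda e+\frac{1-\gamma}2e\le\frac{1+\gamma}{2}e$. By (3), it follows that $G_k\rho\le\frac{1+\gamma}2\rho$. Applying Lemma 4 to $Z_k=-b_k$ in (6) gives $\liminf b_k\ge0$. By (2), $\limsup w_k\le v^*$.

Since $\Lambda Q_k$ is non-negative and bounded, we also have $\Lambda Q_kb_k\ge-\delta_ke$ with $\delta_k\to0$. Furthermore, $v^*-Tw_k\le\gamma P^{\pi^*}(v^*-w_k)$. Applying Lemma 4 to $Z_k=v^*-w_k$ in (7) gives $\liminf w_k\ge v^*$.

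Thus $w_k\to v^*$, and $(I-K)v_k=w_k-KTw_k\to(I-K)v^*$. Since $\mathcal A$ is finite, $\pi_k\in\mathcal G(w_k)$ is eventually optimal. ∎

Scalar parameters always have a common lead, so $\kappa\lambda$-PI converges for $\lambda<\kappa$. In that range it is exactly as fast as the evaluation of a fixed policy.

**Proposition 6.** *For scalars $0\le\lambda<\kappa<1$, exact $\kappa\lambda$-PI satisfies $\|v_k-v^*\|=O(\xi_\lambda^k)$, where $\xi_\lambda=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}$. On every MDP, this rate is attained from $v_0=v^*+e$.*

*Proof.* Here (6) reads $b_{k+1}\ge M^{\pi_k}_\lambda b_k$, and $M^{\pi_k}_\lambda$ has row sums $\xi_\lambda$. Hence $b_k\ge-O(\xi_\lambda^k)e$. By (2), both $X_k=Tw_k$ and $v_k=X_k-b_k$ are at most $v^*+O(\xi_\lambda^k)e$.

Let $z_k=v^*-X_k$ and $t=-\theta>0$. By (4) and Lemma 1,
$$v^*-v_{k+1}\le(1+t)z_k-tz_{k+1}.\tag{8}$$
Write $M=M^{\pi^*}_\kappa$ and $L=M^{\pi^*}_\lambda$. Since $z_{k+1}\le M(v^*-v_{k+1})$, we obtain
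$$(I+tM)z_{k+1}\le(1+t)Mz_k.\tag{9}$$
The formulas for $L$ and $M$ give $L(I+tM)=(1+t)M$. Multiplying (9) by $L\ge0$ therefore yields $Mz_{k+1}\le LMz_k$, so $Mz_k\le O(\xi_\lambda^k)e$.

We already know that $z_k\ge-O(\xi_\lambda^k)e$. Hence (9) gives $\|z_k\|=O(\xi_\lambda^k)$, and (8) completes the bound. From $v_0=v^*+e$, every $\pi_k$ is optimal and $v_k=v^*+\xi_\lambda^ke$. ∎

## 5 Oscillation under Unequal Leads

In this section we show that the condition of Theorem 5 has no slack.

**Theorem 7.** *Take two types with $\lambda<1$ and different leads. For every $\gamma$ close enough to 1, there are an MDP whose states have these two types, a ball of initial values, and a constant $C$ with the following property. For any step sizes, any tie-breaking and any $v_0$ in the ball, with probability at least*
$$1-C\sum_k\tau_k^2\,\mathbb E\|\epsilon_k\|^2,$$
*the sequence $v_k$ does not converge and no $\pi_k$ is optimal. The MDP has an absorbing state $\bot$ with zero reward, at which the centre of the ball vanishes.*

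The proof is in Appendix A. Informally, the MDP is a long ring around which a square wave of estimates travels. Half of the ring is near its optimal value and the other half is far below it. Ordinarily, the edges of such a wave would blur and its trough would fill. Unequal leads provide two devices that prevent this.

The first is a pair of actions that the search cannot distinguish, but that transmit returns at different speeds. Choosing between them according to the phase of the wave keeps the edges sharp. The second is an action that looks slightly better to the search than the return it produces. It keeps the trough low. The wave itself drives a second ring, a clock, which operates both devices.

*Proof of Theorem 2.* By Theorem 5, statement 1 implies statements 2 and 3. If statement 1 fails, then Theorem 7 with $\epsilon_k=0$ contradicts statement 2.

For statement 3, start in the ball of Theorem 7. With positive probability, the first $k_0$ sampled states are all $\bot$, and then $v_{k_0}$ is still in the ball. The noise is uniformly bounded, so for large $k_0$ the probability bound of Theorem 7, applied from time $k_0$, is positive. ∎

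Call a set of types *safe* if it satisfies the statements of Theorem 2. Substituting in (1) gives the following.

**Corollary 8.** *Consider sets of types with $\lambda<1$.*

1. *If $\alpha$ is common to all types, the set is safe if and only if $(1-\lambda)/(1-\kappa)$ is constant. In particular, a scalar $\lambda$ combined with two different values of $\kappa$ is never safe.*
2. *If $\kappa=0$ for all types, the set is safe if and only if $\lambda/\alpha$ is constant.*
3. *If $\kappa$ and $\lambda$ are common to all types, the set is safe if and only if $\kappa=\lambda$ or $\alpha$ is constant.*

**Remark 2.** The online version with $\kappa=0$ and a scalar $\lambda$ is optimistic TD($\lambda$). By Corollary 8, for every $\lambda\in(0,1)$ it can fail when the sampling probabilities take just two values, in any prescribed ratio other than 1. Theorem 5 offers two remedies that leave the sampling and the step sizes unchanged. One is to make $\lambda(s)$ proportional to $\alpha(s)$. The other is to search deeper at rarely updated states, with
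$$\frac1{1-\kappa(s)}=\frac{1-\lambda\,\alpha(s)/\alpha_{\max}}{1-\lambda}.$$
This gives $\theta=\lambda/\alpha_{\max}$. The expected search depth is at most $1/(1-\lambda)$ for every $\gamma$, and it tends to 1 as the sampling becomes uniform.

## 6 Relation to Existing Works

Several known convergence results concern particular ways of having a common lead. Scalar parameters with $\kappa=0$ give $\lambda$-PI (Bertsekas & Ioffe, 1996) and the optimistic PI of Tsitsiklis (2002), in which all states are updated equally often. Scalar parameters with $\lambda\ge\kappa$ give the setting of Efroni et al. (2018a), whose parameter $\bar\lambda\in[0,1]$ is our $\theta$. The case $\theta=0$ is asynchronous iteration of a contraction (Bertsekas & Tsitsiklis, 1996).

Our proof of Theorem 5 borrows from these works the plan of first controlling one sign of the Bellman residual. For scalar parameters, recursion (6) appears in the proof of Theorem 9 of Efroni et al. (2018a), where it comes from the commutation of $T^\pi_\kappa$ and $T^\pi_\lambda$. The handling of noise follows Tsitsiklis (2002). The new ingredients are condition (3), under which the two operators need not commute, and the use of $w_k$ in place of $v_k$.

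On the negative side, asynchronous forms of PI can cycle under specially chosen update orders (Williams & Baird, 1993; Bertsekas & Tsitsiklis, 1996). Closest to Theorem 7 is Chen (2026), who treats Monte Carlo returns with the 1-step greedy policy. For any three distinct sampling probabilities, that work gives a three-state MDP with an attracting cycle. Oliviers & Vinnicombe (2026) give counterexamples for Monte Carlo Exploring Starts. These two works concern full returns, that is, $\lambda=1$. Theorem 7 treats $\lambda<1$, any search depth, and any mismatch between two leads.

Efroni et al. (2018b) analyze an online $\kappa$-PI with two time scales, which also learns the solution of the search problem. Our online version has one time scale and assumes an exact search. Efroni et al. (2019) show that a fixed-depth search followed by partial evaluation need not contract, and they modify the backup. Winnicki & Srikant (2023) obtain convergence for non-uniform, trajectory-based updates, using search values in the backup and a depth of order $\frac1{1-\gamma}\log\frac1{1-\gamma}$. Rosenberg et al. (2023) analyze state-dependent depths with exact policy evaluation.

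## 7 Discussion and Future Work

Search depth, return length and update rate cannot be tuned independently from state to state without losing the worst-case guarantee. For returns with $\lambda<1$, equality of the leads is exactly the constraint that ties them together. This confirms the expectation of Efroni et al. (2018a) about a state-dependent $\kappa$ when $\lambda(s)=\kappa(s)+\bar\lambda(1-\kappa(s))$, which includes $\kappa$-PI and $\kappa$-Value Iteration. It also shows that the guarantee is lost when $\lambda<1$ is kept scalar.

The negative result is a worst-case statement. We choose the MDP and the placement of the types, and we need many states and $\gamma$ close to 1. It would be useful to know how much mismatch a given discount factor tolerates. Our converse also does not cover types with $\lambda=1$. Types that change over time, sampling that depends on the policy, and function approximation are outside the scope of this work.

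## A Proof of Theorem 7

Denote the types by $(\kappa_i,\lambda_i,\alpha_i)$ for $i=1,2$, with leads $\theta_1>\theta_2$, and let $\bar\kappa=\max_i\kappa_i$. Let $N$ be a large multiple of 8, and set
$$\omega=2\pi/N,\qquad q=N^{-1/5},\qquad\beta=N^{-3/2},\qquad\eta=N^{-2}.$$
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. They depend only on the two types, and are uniform in time, states and step sizes. For a sequence $f_k$, write $\partial f_k=(f_{k+1}-f_k)/\tau_k$. We usually omit the index $k$.

Until Section A.5, we use an undiscounted model with termination, and there is no noise. We only require the policies to be *nearly greedy*: at each state, the chosen action maximizes $r(s,a)+\sum_{s'}P(s'\mid s,a)w(s')$ up to $\eta^3$. Let $X=T_\kappa v$ and $Y=T^\pi_\lambda v$. At each state,
$$w=(1-\kappa)v+\kappa X,\qquad y:=(1-\lambda)v+\lambda Y,\qquad\partial v=\alpha(Y-v),$$
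and we have $X=Tw$ and $Y=T^\pi y$. Since $\kappa_i,\lambda_i<1$, these vectors are well defined. They are $O(1)$ whenever $v$ and the rewards are.

### A.1 The MDP

For $j\in\mathbb Z_N$, there is a *hub* $h_j$ and a *clock state* $o_j$, both of type 1. Each of these states $s$ has four *relays*, with deterministic zero-reward moves
$$s^{12}\to s^2\to s,\qquad s^{21}\to s^1\to s.$$
The first superscript of a relay is its type. *Cell $j$* consists of $h_j$ and the relays of $h_{j+1}$. The cells form the *ring*.

**Two speeds.** Let $h=h_{j+1}$, and let $[s]$ be the unit mass at $s$. Define
$$\nu_1=\frac{[h^{12}]-\lambda_2[h^1]-\kappa_1[h^2]+\kappa_1\lambda_2[h]}{(1-\kappa_1)(1-\lambda_2)},$$
and define $\nu_2$ by exchanging 1 and 2. Both have total mass 1. For $u=\pm1$, let $P_u$ be the uniform law on $\{h,h^1,h^2,h^{12},h^{21}\}$ plus $u\varepsilon_0(\nu_1-\nu_2)$. The constant $\varepsilon_0>0$ is small enough that both $P_u$ are positive laws.

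For small real $\mu$, put
$$A_i(\mu)=\frac{\alpha_i}{\alpha_i+\mu},\qquad B_i(\mu)=\lambda_i+(1-\lambda_i)A_i(\mu).$$
Then $(B_i-\kappa_i)/(1-\kappa_i)=(1+\theta_i\mu)A_i$. Let $y^\mu$ take the values $1,B_1,B_2,B_1B_2,B_1B_2$ on the five states above, so that $\nu_iy^\mu=(1+\theta_i\mu)A_1A_2$.

Define $g_u(\mu)=B_1(\mu)\,P_uy^\mu$ and $\Delta_u=-g_u'(0)$, and let $c_0=\alpha_1/(1-\lambda_1)$. Since $B_i'(0)=-(1-\lambda_i)/\alpha_i<0$, we have
$$g_u(0)=1,\qquad\Delta_+>1/c_0,\qquad\Delta_--\Delta_+=2\varepsilon_0(\theta_1-\theta_2)>0.$$
Choose constants with $1/\Delta_-<c_-<c<c_+<1/\Delta_+$. By a first-order expansion, we can fix a small $\sigma>0$ such that $\mu_u:=-u\sigma c_u$ satisfies
$$|\mu_u|<\min_i\alpha_i,\qquad g_u(\mu_u)<e^{u\sigma},\qquad\bar\kappa e^\sigma<1.\tag{10}$$

**The clock.** Let $p=c/c_0<1$. The state $o_j$ has no reward. It moves to $o_{j+1}$ with probability $p$, moves to each hub $h_l$ with probability $\beta(1+\cos\omega(l-j))/N$, and otherwise stays in place.

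**The hubs.** The hub $h_j$ has eight actions $(n,z)\in\{0,1,2,3\}\times\{0,1\}$. Let $u=(-1)^{n+1}$.

- With probability $\eta$, the reward is 1. The process then moves to $o_{j-(2n+1)N/8}$ with conditional probability $\eta$, and otherwise terminates.
- With probability $(1-\eta)zq$, it takes the *exit*. The reward is $-\frac12$, and it moves to $o^{12}_{j-N/4}$ or $o^{21}_{j+N/4}$ with equal probabilities.
- Otherwise, it moves according to $P_u$, with no reward.

For a function $f$ on the states, let $f^{\rm ex}_j=\frac12\big(f(o^{12}_{j-N/4})+f(o^{21}_{j+N/4})-1\big)$. The backup of $f$ at $h_j$ under action $(n,z)$ is
$$\eta+\eta^2f(o_{j-(2n+1)N/8})+(1-\eta)\big((1-zq)P_uf+zq\,f^{\rm ex}_j\big).\tag{11}$$

### A.2 The Search Cannot Distinguish the Two Speeds

**Lemma 9.** *Suppose the four relays of a hub $h$ start with equal estimates. Then $P_+w=P_-w$ at all times, whatever the policies.*

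*Proof.* The equations for $w$ at the relays give
$$\nu_1w=\frac{v(h^{12})-\lambda_2v(h^1)}{1-\lambda_2}.$$
The update rule then gives $(\partial+\alpha_1)\nu_1w=\alpha_1v(h^2)$, and hence
$$(\partial+\alpha_2)(\partial+\alpha_1)\,\nu_1w=\alpha_1\alpha_2\,y(h).$$
By symmetry, $\nu_2w$ satisfies the same second-order recursion. At time 0, both sequences equal the common estimate and have zero first difference. They therefore coincide. ∎

We write $W_j$ for the common value of $P_\pm w$ at $h_j$.

### A.3 The Invariant

We will show by induction that three properties hold at all times.

**(H1)** All estimates lie in $[-3,3]$. Also, $v(o_j)=m+\mathrm{Re}(\zeta e^{\mathrm i\omega j})$ for some $m\in[0.4,0.6]$ and some complex $\zeta$ with $0.1\le|\zeta|\le2$.

**(H2)** All estimates on the ring lie in $[-0.11,1.01]$.

The third property describes the wave. Let $\ell=m-\frac12$, and let $x_j=j+(\arg\zeta)/\omega$ modulo $N$ be the *phase* of cell $j$. We define two *wells*. Each has a centre, a parameter $\chi$, and a scaled error $E[f]$:

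| Well | Centre | $\chi$ | $E[f]$ |
|---|---|---|---|
| high | $0$ | $\eta$ | $(0.99-f)/q$ |
| low | $N/2$ | $q$ | $N(f-\ell)/q$ |

For a given well, let $\tilde x_j\in(-N/2,N/2]$ be the phase measured from its centre. Put
$$\Phi^u_j=\exp(-u\sigma\tilde x_j-0.24\,\sigma N),\qquad\Phi_j=\Phi^+_j+\Phi^-_j.$$
Note that $\Phi_{j+1}\le e^\sigma\Phi_j$ all around the ring. To the states of cell $j$ we assign the following numbers:

| $s$ | $h_j$ | $h^1_{j+1},\ h^2_{j+1}$ | $h^{12}_{j+1}$ | $h^{21}_{j+1}$ |
|---|---|---|---|---|
| $l(s)$ | $0$ | $1$ | $2$ | $2$ |
| $\psi_u(s)$ | $1/B_1(\mu_u)$ | $e^{-u\sigma}$ | $e^{-u\sigma}B_2(\mu_u)$ | $e^{-u\sigma}B_1(\mu_u)$ |

For a state $s$ of type $i$ in cell $j$, define the barriers
$$\bar Y(s)=1+\frac{l(s)\chi}{8}+\sum_u\psi_u(s)\Phi^u_j,\qquad
\bar v(s)=1+\frac{(l(s)+1)\chi}{8}+\sum_uA_i(\mu_u)\psi_u(s)\Phi^u_j.$$

**(H3)** For both wells, $E[v]\le\bar v$ on the ring.

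Initially, we take $m=\frac12$ and $\zeta=1$. All five estimates in cell $j$ are 1 if $x_j$ is at distance less than $N/4$ from 0, and are 0 otherwise. The relays of the clock are initialized in Step 2 below. Then (H1)–(H3) hold at time 0 for large $N$, and Lemma 9 applies.

### A.4 The Induction Step

Assume that (H1)–(H3) hold up to the current time.

**Step 1: The clock.** Define
$$J_0=\frac1N\sum_ly(h_l),\qquad J_1=\frac1N\sum_ly(h_l)e^{-\mathrm i\omega l}.$$
The hubs contribute $\beta(J_0+\mathrm{Re}(J_1e^{\mathrm i\omega j}))$ to $Y(o_j)$. The transitions within the clock form a circulant matrix $S$. Its eigenvalue is $1-\beta$ on constants, and $S_1=1-\beta+p(e^{\mathrm i\omega}-1)$ on $(e^{\mathrm i\omega j})_j$.

Solving for $Y$ mode by mode shows that the clock estimates keep the form in (H1), with
$$\partial m=\frac{\alpha_1\beta\,(J_0-m)}{1-\lambda_1+\lambda_1\beta},\qquad
\partial\zeta=\alpha_1\frac{(S_1-1)\zeta+\beta J_1}{1-\lambda_1S_1}=\mathrm ic\omega\zeta+c_0\beta(J_1-\zeta)+O(N^{-2}).\tag{12}$$
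Since $|\zeta|\ge0.1$, every phase advances by $\tau_k(c+o(1))$. Also, $\partial\ell=O(\beta)$.

**Step 2: The exit.** Write $f=v(o_j)=m+|\zeta|\cos\omega x_j$ and $f'=-c\omega|\zeta|\sin\omega x_j$. By (12), $\partial f=f'+O(\beta)$ and $\partial f'=O(\beta)$. We say that a quantity has *lag* $a$ if it equals $f-af'+O(\beta)$ at all times so far, where $a$ depends only on the types.

Both $y(o_j)$ and $w(o_j)$ have a lag. For the first, $Y-v=\partial f/\alpha_1$. For the second, on the clock we have
$$(I-\kappa_1S)(X-v)=(p/c)f'+O(\beta),\qquad Sf'=f'+O(\beta),$$
and so $X-v=\frac{p}{c(1-\kappa_1)}f'+O(\beta)$.

Now consider a relay of $o_j$ of type $i$, at which $Y$ has lag $a$ and $X$ has lag $a+G$. We initialize its estimate to $f-(a+1/\alpha_i)f'$. The deviation $\delta$ from this expression obeys $\partial\delta=-\alpha_i\delta+O(\beta)$. It therefore remains $O(\beta)$, including at the next time. Consequently, at this relay $y$ has lag $a+(1-\lambda_i)/\alpha_i$, and the lag of $w$ exceeds that of $y$ by
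$$\kappa_iG+(1-\kappa_i)\theta_i.$$

Apply this rule twice, in both orders. The lags of $y$ at $o^{12}_j$ and $o^{21}_j$ are equal. The lag of $w$ at $o_j^{12}$ exceeds its lag at $o_j^{21}$ by
$$\Gamma=(1-\kappa_1)(1-\kappa_2)(\theta_1-\theta_2)>0.$$
Shifting $j$ by $N/2$ negates both $f-m$ and $f'$. It follows that
$$y^{\rm ex}_j=\ell+O(\beta),\qquad w^{\rm ex}_j=\ell-\tfrac12\Gamma c\omega|\zeta|\cos\omega x_j+O(\beta).\tag{13}$$

**Step 3: The range.** By (11) and (13), each value of $Y$ on the ring is a convex combination of values of $y$ on the ring and of numbers in $[-0.11,1.01]$. Consider the largest and smallest values of $y$ on the ring. Since $\lambda_i<1$, (H2) forces both to lie in $[-0.11,1.01]$. The same then holds for $Y$, so (H2) is preserved.

**Step 4: The chosen actions.** By Lemma 9 and (11), the value of action $(n,z)$ is the sum of a term depending on $n$ and a term depending on $z$.

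The first term is $\eta^2\big(m+|\zeta|\cos\omega(x_j-(2n+1)N/8)+O(1/N)\big)$. So a nearly greedy policy chooses the $n$ for which $x_j\in[nN/4,(n+1)N/4]$, whenever $x_j$ is at least $0.005N$ from the ends of that interval. For either well, the chosen sign $u_j$ therefore satisfies
$$u_j=-\mathrm{sign}(\tilde x_j)\qquad\text{if }0.005N\le|\tilde x_j|\le0.245N.\tag{14}$$

The second term is $(1-\eta)zq(w^{\rm ex}_j-W_j)$. Call cell $j$ *inner* for a well if $\Phi_j\le N^{1/10}$. We claim that
$$z=0\text{ at inner cells of the high well},\qquad z=1\text{ at inner cells of the low well}.\tag{15}$$

To see this, note that $X(h_j)\ge0.99\eta+(1-\eta)W_j$, because $z=0$ is available. By (13), we also have $X(h_j)-\ell\le(W_j-\ell)^++O(q/N)$. Hence, for either well and every state $s$ of the ring,
$$E[w](s)^+\le E[v](s)^++\bar\kappa\max_{s'}E[w](s')^++O(1),$$
where $s'$ ranges over the successors of $s$ in the ring. Each move advances by at most one cell. Iterating, and using (H3) and $\bar\kappa e^\sigma<1$, we obtain $E[W_j]\le O(1+\Phi_j)$.

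At an inner cell of the high well, this gives $W_j\ge0.99-o(1)$, whereas $w^{\rm ex}_j\le0.11$.

At an inner cell of the low well, it gives $W_j\le\ell+O(N^{-11/10})$. Such a cell has $|\tilde x_j|\le0.245N$, so by (13), $w^{\rm ex}_j-\ell$ is at least a positive constant times $1/N$.

In both cases the difference in action values exceeds $\eta^3$, which proves (15).

Substituting (13) and (15) into (11) with $f=y$ gives, for either well,
$$E[Y](h_j)\le\begin{cases}(1-\chi)\,P_{u_j}E[y]+o(\chi)&\text{at inner cells},\\ \big(P_{u_j}E[y]\big)^++O(1)&\text{at all cells}.\end{cases}\tag{16}$$
Indeed, for the high well we use $1+\eta y\ge0.99$ on the clock, and the exit, if chosen, adds $O(1)$ after scaling. For the low well, all the errors are $O(N\beta/q)=O(N^{-3/10})=o(q)$ after scaling.

**Step 5: The returns lie below the barrier.** Fix a well. Call the cells with $|\tilde x_j|\le0.245N$ the *arc*. Outside the arc, the barriers are exponentially large in $N$, both now and at the next time. The scaled errors are $O(N^{6/5})$, so all the bounds hold trivially there.

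Let $\bar y=(1-\lambda)\bar v+\lambda\bar Y$. For a state $s$ of type $i$ in cell $j$,
$$1\le\bar y(s)\le1+\frac{(l(s)+1)\chi}8+\sum_uB_i(\mu_u)\psi_u(s)\Phi^u_j.$$
On the arc, $\Phi^u_{j+1}=e^{-u\sigma}\Phi^u_j$. By the choice of $\psi_u$, each relay $s$ in the arc and its successor $s'$ therefore satisfy $\bar y(s')\le\bar Y(s)$.

Next, consider a hub of the arc with chosen sign $u=u_j$. By (14), $\Phi^{-u}_j\le e^{-0.2\sigma N}$. The coefficient of $\Phi^u_j$ in $P_u\bar y$ is $e^{-u\sigma}g_u(\mu_u)/B_1(\mu_u)$, which is strictly less than $\psi_u(h_j)$ by (10). Hence, for a constant $c'>0$,
$$P_u\bar y\le\bar Y(h_j)+\tfrac38\chi-c'\Phi_j+O(e^{-0.2\sigma N}).\tag{17}$$

Suppose that $E[y]\le\bar y$ on the support of $P_u$. We show that $E[Y](h_j)\le\bar Y(h_j)$.

- At an inner cell, (16) and $\bar y\ge1$ give $E[Y](h_j)\le P_u\bar y-\chi+o(\chi)$. The term $-\chi$ absorbs the errors in (17).
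- At any other cell, $c'\Phi_j\ge c'N^{1/10}$ absorbs the $O(1)$ terms in (16) and (17).

Now start from the first hub beyond the arc and proceed in the direction of decreasing $j$. In each cell, treat the relays in order of increasing $l(s)$, and then the hub. Together with (H3), this gives
$$E[Y]\le\bar Y,\qquad E[y]\le\bar y\qquad\text{on the ring}.\tag{18}$$

**Step 6: (H3) is preserved.** On the arc, Step 1 and $c_-<c<c_+$ show that one iteration multiplies $\Phi^u_j$ by
$$\exp\big(-u\sigma\tau_k(c+o(1))\big)\ge1+\tau_k\mu_u.$$
Since $\alpha_i(1-A_i(\mu_u))=\mu_uA_i(\mu_u)$, at a state of type $i$ we get
$$\bar v_{k+1}\ge(1-\tau_k\alpha_i)\bar v_k+\tau_k\alpha_i\bar Y_k+\tau_k\alpha_i\chi/8.$$
On the other hand,
$$E[v]_{k+1}=(1-\tau_k\alpha_i)E[v]_k+\tau_k\alpha_iE[Y]_k+\tau_k\,o(\chi).$$
The last term vanishes for the high well, and comes from $\partial\ell=O(\beta)$ for the low well. By (18), (H3) holds at time $k+1$.

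**Step 7: (H1) is preserved.** The barriers are $O(1)$ within $0.24N$ of a centre. By (H3) and (18),
$$v(h_j),\,y(h_j)\ \begin{cases}\ge0.98&\text{if }x_j\text{ is within }0.24N\text{ of }0,\\ \le0.11&\text{if }x_j\text{ is within }0.24N\text{ of }N/2.\end{cases}\tag{19}$$
Together with Step 3, this gives
$$0.48\cdot0.98-0.52\cdot0.11-o(1)\le J_0\le0.48\cdot0.11+0.52\cdot1.01+o(1).$$
Thus $J_0\in[0.4,0.6]$, and by (12), $m$ stays in $[0.4,0.6]$.

The cells not covered by (19) form a fraction $0.04+o(1)$ of the ring. Since the cosines sum to zero,
$$\mathrm{Re}\big(J_1e^{-\mathrm i\arg\zeta}\big)=\frac1N\sum_j\big(y(h_j)-0.545\big)\cos\omega x_j\ge0.435\cdot\frac2\pi-1.1\cdot0.04-o(1)>0.2.$$
Also, $|J_1|\le1.01$. We now use (12) and $N^{-2}=o(\beta)$. Projecting on the direction of $\zeta_k$ for the lower bound, and using the triangle inequality for the upper bound, we get
$$0.2-o(1)\le\frac{|\zeta_{k+1}|-(1-\tau_kc_0\beta)|\zeta_k|}{\tau_kc_0\beta}\le1.01+o(1).$$
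Hence $0.1\le|\zeta_{k+1}|\le2$. By Steps 2 and 3, all estimates remain in $[-3,3]$. This completes the induction, for one sufficiently large $N$ that we now fix.

Since $\sum\tau_k=\infty$, every phase travels around the ring infinitely often, in bounded steps. By (19), each hub's estimate is at least $0.98$ infinitely often, and at most $0.11$ infinitely often.

By (11), the optimal value is the constant $1/(1-\eta)$, and every action with $z=1$ is strictly suboptimal. By (15), no $\pi_k$ is optimal.

### A.5 Discounting and Noise

We pass to a discounted MDP by the classical rescaling of transient models (Veinott, 1969). Under any policy, the process terminates within four steps with probability bounded away from zero. The maximal expected lifetime $L(s)$ is therefore finite, and
$$\sum_{s'}P(s'\mid s,a)L(s')\le L(s)-1.$$
For any $\gamma\in[1-1/\|L\|,1)$, define
$$P_\gamma(s'\mid s,a)=\frac{P(s'\mid s,a)L(s')}{\gamma L(s)},\qquad r_\gamma(s,a)=\frac{r(s,a)}{L(s)}.$$
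Send the remaining probability to an absorbing state $\bot$ of type 1, with zero reward. Dividing all values by $L$ and setting them to zero at $\bot$ maps runs of the undiscounted model to runs of this MDP. Let $\hat v_0$ be the image of our initial vector.

Consider now a run $(v_k,\pi_k)$ of Algorithm 1, possibly with noise. Let $\hat v_k$ follow the noise-free update from $\hat v_0$ with the *same* policies $\pi_k$. Define $R_k$ as in Lemma 4, with $\epsilon'_k=\epsilon_k$. Then $Z_k=v_k-\hat v_k-R_k$ satisfies
$$Z_{k+1}=(I-\tau_kD)Z_k+\tau_kDM^{\pi_k}_\lambda(Z_k+R_k).$$
By Lemma 1 and (5),
$$\sup_k\|v_k-\hat v_k\|\le\|v_0-\hat v_0\|+\frac2{1-\gamma}\sup_n\Big\|\sum_{t\le n}\tau_t\epsilon_t\Big\|.$$

Let $\delta_0=\eta^3/(2\|L\|)$, and take the ball $\|v_0-\hat v_0\|\le\delta_0/2$. By Kolmogorov's maximal inequality for martingales, the right-hand side is at most $\delta_0$ with probability at least $1-C\sum_k\tau_k^2\,\mathbb E\|\epsilon_k\|^2$, where $C$ depends only on the MDP.

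On that event, the Lipschitz bound of Lemma 1 shows that every $\pi_k$ is nearly greedy for $\hat v_k$ in the undiscounted model. Section A.4 therefore applies to $\hat v_k$. No $\pi_k$ is optimal, and $\hat v_k(h_0)$ oscillates with amplitude at least $0.87/\|L\|>2\delta_0$. Hence $v_k$ does not converge. ∎
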